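\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\bA{\mathbf{A}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{Compressive Binary Search\\ and the Geometric Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davenport and Arias-Castro showed that recursive bisection locates a single nonzero entry from noisy linear measurements at an amplitude that is optimal up to a double logarithmic factor. We give a simpler, self-contained proof of this result, with the same hypotheses and no loss in the constants. The simplification lies in the lower bound for arbitrary adaptive methods, where the information-theoretic argument is replaced by completing a square and applying the inequality of arithmetic and geometric means once. The resulting lower bound is also stronger, and remains positive at every amplitude.
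\end{abstract}

\section{Introduction}

How faint can a single spike be before no sequence of measurements, however well chosen, reveals where it is? To make the question precise, let $\bx=\mu\be_j$, where $\mu>0$ and $\be_j$ is an unknown member of the standard basis of $\bbR^n$. The goal is to find $j$ from the observations
\begin{equation}\label{model}
y_i=\langle\ba_i,\bx\rangle+z_i,\qquad i=1,\dots,m.
\end{equation}
The $z_i$ are independent standard normal variables. Each $\ba_i$ satisfies $\|\ba_i\|\le1$ and may be selected after seeing $y_1,\dots,y_{i-1}$. The difficulty of the problem is governed by the normalized amplitude
\[
\theta:=\mu\sqrt{m/n}.
\]

The main result of Davenport and Arias-Castro~\cite{DA} has two halves. Their Theorem~1 says that the \emph{compressive binary search} errs with probability at most $\frac12(\log_2n)e^{-\theta^2/8}$. Their Theorem~2 says that, when $j$ is uniformly distributed, every method errs with probability at least $\frac12(1-\theta)$, even if it is only asked which half of $\{1,\dots,n\}$ contains $j$.

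The upper bound is a short calculation. Most of the work in~\cite{DA} goes into the lower bound, which compares two mixture distributions under an arbitrary feedback rule. That proof reduces the error to a total variation distance and passes through the null signal by the triangle inequality. It then applies Pinsker's inequality to each mixture, splits the mixtures by convexity of the Kullback--Leibler divergence, and evaluates the divergences one measurement at a time.

We avoid this route by fixing the observations first. Once $\by=(y_1,\dots,y_m)$ is fixed, an adaptive design is an ordinary matrix, and the geometric mean of the $n$ likelihoods can be bounded by completing a square. The lower bound then takes one more inequality.

Both halves are proved in full below. Section~\ref{sec:search} treats the upper bound. There we omit the symmetry reduction of~\cite{DA} but otherwise keep its argument, and we claim no new idea. Section~\ref{sec:lower} gives the new proof of the lower bound. Section~\ref{sec:discussion} combines the two and describes the relation to earlier work.

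\section{The Binary Search}
\label{sec:search}

\subsection{The algorithm}

We recall the procedure of~\cite{DA}. Let $n=2^{s_0}$ with $s_0\ge1$, and let $m\ge2s_0$. Stage $s=1,\dots,s_0$ begins with a dyadic interval of length $n_s:=2^{1-s}n$, the first being $\{1,\dots,n\}$. It takes
\[
m_s:=1+\lfloor(m-s_0)2^{-s}\rfloor
\]
measurements with the unit vector that equals $n_s^{-1/2}$ on the left half of this interval, $-n_s^{-1/2}$ on the right half, and zero elsewhere. The left half is kept if the sum $w_s$ of these measurements is positive, and the right half is kept otherwise. The output is the one index that survives stage $s_0$.

Since $\sum_s2^{-s}\le1$, at most $m$ measurements are used. Also $m_s\ge(m-s_0)2^{-s}\ge m2^{-s-1}$, which gives
\begin{equation}\label{ratio}
\frac{m_s}{n_s}\ge\frac{m}{4n}.
\end{equation}

\subsection{Error analysis}

\begin{thm}\label{thm:upper}
Let $n\ge2$ be a power of two and $m\ge2\log_2n$. For every $j$ and every $\mu>0$, the probability $\bbP_e$ that the search does not return $j$ obeys
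\[
\bbP_e\le\frac{\log_2n}{2}\exp\left(-\frac{\mu^2m}{8n}\right).
\]
\end{thm}

\begin{proof}
Let $\sigma_s$ be $+1$ or $-1$ according as the $s$th turn on the correct path to $j$ is left or right. Let $\xi_s$ be $\sigma_s/\sqrt{m_s}$ times the sum of the noise terms of stage $s$. The signs depend only on $j$, so each $\xi_s$ is standard normal. If the first wrong turn occurs at stage $s$, then by~\eqref{ratio},
\[
0\ge\frac{\sigma_sw_s}{\sqrt{m_s}}
=\mu\sqrt{\frac{m_s}{n_s}}+\xi_s\ge\frac\theta2+\xi_s .
\]
Failure thus requires $\xi_s\le-\theta/2$ for some $s$. Writing $\varphi$ for the standard normal density, we get
\[
\bbP_e\le s_0\int_0^\infty\varphi(u+\theta/2)\,du
\le\frac{s_0}{2}\,e^{-\theta^2/8},
\]
because $\varphi(u+\theta/2)\le e^{-\theta^2/8}\varphi(u)$ for $u\ge0$.
\end{proof}

\section{Lower Bound: Which Half?}
\label{sec:lower}

Now let $m\ge1$ be arbitrary and consider any adaptive method. A randomized method is handled by fixing its random seed and averaging the bound~\eqref{lower} below. We may therefore take each $\ba_i$ to be a measurable function of $y_1,\dots,y_{i-1}$, and the final decision to be a measurable function of $\by$.

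Let $\bA(\by)$ be the matrix with rows $\ba_1,\dots,\ba_m$. For any signal $\bx\in\bbR^n$, multiplying the conditional densities in~\eqref{model} shows that $\by$ has density
\begin{equation}\label{density}
p_\bx(\by)=(2\pi)^{-m/2}\exp\left(-\tfrac12\|\by-\bA(\by)\bx\|^2\right).
\end{equation}
In particular $\int p_\bx=1$ whether or not $\bx$ is sparse, as one can also see by integrating out $y_m,\dots,y_1$ in that order. Write $p_j:=p_{\mu\be_j}$, and let $\bar\bx:=(\mu/n,\dots,\mu/n)$ be the average of the $n$ candidate signals.

\begin{lem}\label{lem:gm}
At every point $\by\in\bbR^m$,
\[
(p_1p_2\cdots p_n)^{1/n}\ge e^{-\theta^2/2}\,p_{\bar\bx}.
\]
\end{lem}

\begin{proof}
Fix $\by$ and put $\bA=\bA(\by)$. Summing the squared entries of $\bA$ by columns and by rows gives $\sum_j\|\bA\be_j\|^2=\sum_i\|\ba_i\|^2\le m$. Hence
\begin{align*}
\frac1n\sum_{j=1}^n\|\by-\mu\bA\be_j\|^2
&\le\|\by\|^2-2\langle\by,\bA\bar\bx\rangle+\theta^2\\
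&\le\|\by-\bA\bar\bx\|^2+\theta^2 .
\end{align*}
Multiply by $-1/2$, exponentiate, and use~\eqref{density}.
\end{proof}

The geometric mean suits this problem because, whichever half a test announces, its answer is right for exactly $n/2$ locations and wrong for the other $n/2$.

\begin{thm}\label{thm:lower}
Let $n$ be even and let $\bx=\mu\be_j$, with $j$ uniform on $\{1,\dots,n\}$. Under any adaptive design, any test of $j\le n/2$ against $j>n/2$ has error probability
\begin{equation}\label{lower}
\eps\ge\frac{1-\sqrt{1-e^{-\theta^2}}}{2}
\ge\frac12\left(1-\mu\sqrt{\frac mn}\right).
\end{equation}
\end{thm}

\begin{proof}
Let $W(\by)$ be the half that the test rejects on observing $\by$. Then
\[
\int\frac1n\sum_{j\in W(\by)}p_j=\eps,\qquad
\int\frac1n\sum_{j\notin W(\by)}p_j=1-\eps,
\]
and both numbers are positive because every $p_j$ is. At each $\by$, apply the inequality of arithmetic and geometric means to the $n$ numbers $p_j/\eps$ for $j\in W(\by)$ and $p_j/(1-\eps)$ for $j\notin W(\by)$. There are $n/2$ of each kind, so
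\begin{align*}
2&=\int\frac1n\Bigg(\sum_{j\in W(\by)}\frac{p_j}{\eps}
+\sum_{j\notin W(\by)}\frac{p_j}{1-\eps}\Bigg)\\
&\ge\int\frac{(p_1\cdots p_n)^{1/n}}{\sqrt{\eps(1-\eps)}}
\ \ge\ \frac{e^{-\theta^2/2}}{\sqrt{\eps(1-\eps)}},
\end{align*}
where the last step uses Lemma~\ref{lem:gm} and $\int p_{\bar\bx}=1$. Therefore
\begin{equation}\label{square}
(1-2\eps)^2=1-4\eps(1-\eps)\le1-e^{-\theta^2}\le\theta^2,
\end{equation}
and taking square roots gives~\eqref{lower}.
\end{proof}

Since a maximum is at least an average, \eqref{lower} also bounds the worst-case error over $j$.

The total variation estimate in Lemma~1 of~\cite{DA} follows as a corollary. Let $\bbP_1$ and $\bbP_2$ be the laws of $\by$ when $j$ is uniform on the left and on the right half. The test that answers ``left'' exactly on an event $B$ has $1-2\eps=\bbP_1(B)-\bbP_2(B)$. Taking the supremum over $B$ in~\eqref{square} yields
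\[
\|\bbP_1-\bbP_2\|_{\rm TV}^2\le1-e^{-\theta^2}\le\mu^2m/n .
\]

\section{Discussion}
\label{sec:discussion}

To compare the two bounds, fix an error level $0<\delta<1/4$. Under the hypotheses of Theorem~\ref{thm:upper}, the search attains this level as soon as
\[
\mu^2\ge\frac{8n}{m}\left(\log\frac1{2\delta}+\log\log_2n\right).
\]
Conversely, a method that finds $j$ also finds the half containing it. Since $1-\sqrt{1-u}\ge u/2$ on $[0,1]$, Theorem~\ref{thm:lower} gives $\eps\ge\frac14e^{-\theta^2}$. So no method attains the level $\delta$ for all $j$ unless
\[
\mu^2\ge\frac nm\log\frac1{4\delta}.
\]
This is the near-optimality established in~\cite{DA}, with the dependence on $\delta$ now visible on both sides. At $\theta=1$, where the original lower bound vanishes, \eqref{lower} still gives $\eps>0.1$.

Bisection was applied to this kind of sensing problem by Iwen~\cite{Iwen}. Malloy and Nowak~\cite{MN1} removed the $\log\log_2n$ term by changing the allocation $m_s$, and later treated signals with several nonzero entries~\cite{MN2}. The analysis in~\cite{MN1}, like that in~\cite{DA} and in Section~\ref{sec:search}, adds up one Gaussian tail for each stage.

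The earlier lower bounds that we know for this model rely on information divergences. Pinsker's inequality and the Kullback--Leibler divergence are used in~\cite{DA,ACD,AC}, and the exchange of row and column sums in Lemma~\ref{lem:gm} is taken from~\cite{DA,ACD}. Castro~\cite[Prop.~4.2]{Castro} had already obtained a logarithmic dependence on the error level, for support estimation over a somewhat larger class of signals.

The ideas behind Section~\ref{sec:lower} also have classical antecedents. The integral of $(p_1\cdots p_n)^{1/n}$ is Matusita's affinity~\cite{Matusita}. For $n=2$, the comparison between this integral and $2\sqrt{\eps(1-\eps)}$ is the familiar Bhattacharyya bound~\cite{Kailath}, also associated with Le Cam. The form of~\eqref{lower} is that of the Bretagnolle--Huber inequality~\cite{BH}.

The closest general result is Guntuboyina's version of that inequality with a free reference measure~\cite[Example~II.9]{Gun}. Combined with the divergence estimate inside the proof of Lemma~1 of~\cite{DA}, it would also give~\eqref{lower}. That route needs both an information inequality and the divergence calculation, and what we contribute is a proof that needs neither. The inequality of means takes the place of the convexity step. The cross term, whose expectation previously had to be computed under feedback, is absorbed into the density $p_{\bar\bx}$.

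A constant factor still separates the necessary condition above from the sufficient condition $\mu^2\ge(16n/m)\log(1+1/(2\delta))$ of~\cite{MN1}. The present argument does not determine the best constant when $m$ is as small as $2\log_2n$.

\end{document}
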